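# The Price of Efficient Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning is often wanted for problems whose data determine the answer, but where no known fast algorithm can find it. We determine how much information must be transferred in two standard problems of this kind, spiked tensor estimation and single-index classification, when the recipient is a low-degree learner and the source is arbitrary. For $n$ samples, dimension $d$ and order $k\ge3$, the price is an explicit quantity $B\asymp d(d/n)^{1/(k-2)}$. For tensors, a string of $(1-\varepsilon)B$ nats is useless whatever it encodes, while $(1+\varepsilon)B$ nats describing a weak model allow nearly perfect recovery in polynomial time. The best performance obtainable from a source with mutual information $I$ is $\min\{1,I/B\}+o(1)$. For classification, the same statements hold up to an explicit constant factor.

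**Keywords:** Transfer Learning · Algorithmic Search Framework · Affinity · Low-Degree Polynomials

## 1 Introduction

In transfer learning, knowledge acquired on a source problem is handed to a learner facing a recipient problem [1]. The knowledge may consist of examples, features, parameters or anything else that can be written down. Williams et al. [2] therefore model it as an arbitrary binary string, and bound the success of transfer by the information that the source and the recipient's data carry about the target. They observe that their bound is loose, and propose the zero-shot accuracy of the source model as a practical indicator of success.

A bound of this kind is vacuous once the recipient's data determine the target. Yet transfer can be very valuable in exactly that situation. A hidden feature in $d$ dimensions may be identifiable from roughly $d$ examples, while the best known efficient algorithms need about $d^{k/2}$ [3, 4]. Here the purpose of transfer is to make the search tractable. How many bits does that take, and what should they encode?

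We answer both questions for low-degree learners, a standard model of efficient inference [5, 6]. Our lower bound allows the string to be produced and decoded with unlimited computation. It is matched by a simple form of parameter transfer, with the exact leading constant in the tensor problem. We then derive an exchange rate between source and recipient examples, and a rigorous form of the zero-shot heuristic.

## 2 Distinctions from Prior Work

Several works analyze a particular algorithm with a particular kind of help. Montanari and Richard [3] find the threshold for approximate message passing given a noisy copy of the target. Jones-McCormick et al. [7] show that stochastic gradient descent started at overlap $d^{-\xi}$ succeeds with about $d^{1+2\xi(k-2)}$ examples. Our upper bound follows these ideas, and the recursion behind it is the state evolution of [3]. Our main contribution is the converse, which covers all transferred strings at once.

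Low-degree lower bounds are known for specific forms of side information [8, 9]. Recent bounds for estimation [10, 11, 12, 13] are sharp or nearly so, but to our knowledge they require independent coordinates or other structure in the prior. Conditioning on an arbitrary string can destroy such structure. Dudeja and Hsu [14] restrict the learner's memory, which is a different resource.

One can also remove a string by guessing it. With the conjectured trade-off between time and samples [15, 16], this suggests only that about $B^2/d$ bits are needed. We show that the answer is $B$, which is larger by an unbounded and typically polynomial factor.

Our proof selects an extremal subspace, outside of which the targets favored by a learner are subgaussian. This is in the spirit of the density-restoring arguments used to remove advice in cryptography [17]. We charge for each new direction through likelihood ratios, as Simchowitz et al. [18] do for query algorithms, and we use the Jensen argument of Schramm and Wein [5] in the last step.

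## 3 Background

### 3.1 Two Recipient Problems

Fix an integer $k\ge3$. The unknown $\theta$ is a unit vector in $\mathbb R^d$, and $\sigma$ is the uniform distribution on such vectors.

- *Tensor problem.* Fix summable weights $a_j\ge0$ for $j\ge k$, with $a_k>0$. The recipient observes $Y_j=\sqrt{na_j}\,\theta^{\otimes j}+Z_j$ for each $j\ge k$, where all entries of the $Z_j$ are independent standard Gaussians. Tensor PCA [3] is the case of one nonzero weight.
- *Classification problem.* The recipient observes $n$ independent pairs $(x,y)$, with $x\sim N(0,I_d)$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\zeta(\langle\theta,x\rangle)$. The fixed, known link satisfies $\|\zeta\|_\infty<1$. Its expansion in orthonormal Hermite polynomials begins at degree $k$, and $a_j$ is the square of its $j$th coefficient.

### 3.2 Low-Degree Learners

In the tensor problem, a *degree-$D$ learner* is a polynomial of degree at most $D$ in finitely many observed entries. In classification, it is a sum of arbitrary square-integrable functions, each depending on at most $D$ examples [19]. Outputs may be vectors.

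Polylogarithmic degree captures many of the best known algorithms for such problems [6]. Our lower bounds are unconditional statements about this class, and we do not claim them for all polynomial-time algorithms.

### 3.3 Casting the Problems into the Search Framework

We use the dependence structure of [2], with a continuous search space.

1. The search space $\Omega$ is the unit sphere.
2. The target set is $T_\theta=\{\omega\in\Omega:\langle\omega,\theta\rangle\ge1/2\}$.
3. The recipient's information resource $F_R$ is its data.
4. The source's resource $F_S$ is any random variable that is conditionally independent of $F_R$ given $\theta$.
5. The learned knowledge $L$ is any function of $F_S$.

On receiving $L=l$, the recipient applies a degree-$D$ learner $f_l$. The dependence of $f_l$ on $l$ is unrestricted. The *length* of $L$, in nats, is the natural logarithm of the number of its possible values. Unless stated otherwise, $\theta\sim\sigma$.

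## 4 Preliminaries

### 4.1 Score and Affinity

The learner estimates a unit vector $\tau(\theta)$ in a separable Hilbert space, where $|\langle\tau(\theta),\tau(\theta')\rangle|\le|\langle\theta,\theta'\rangle|$. As is usual for low-degree estimation, we measure success in mean square. The **score** is
$$\phi(\theta,f)=1-\mathbb E_\theta\|f-\tau(\theta)\|^2=\mathbb E_\theta\big[2\langle f,\tau(\theta)\rangle-\|f\|^2\big].$$
Outputting zero scores $0$. Averaging over a learner's internal randomness cannot lower its score.

Our upper bounds take $\tau(\theta)=\theta$, for which a score near $1$ places the normalized output in $T_\theta$ with probability near $1$. Our lower bounds hold for every $\tau$. In particular they cover $\tau(\theta)=\zeta(\langle\theta,\cdot\rangle)/\|\zeta\|_2$, where the score is the fraction of explainable label variance that the learner explains.

Write $\phi_{TL}=\mathbb E\,\phi(\theta,f_L)$. The **affinity** of the transfer is $\phi_{TL}$ minus the best expected score of a degree-$D$ learner without $L$.

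### 4.2 The Price of Transfer

All limits are as $d\to\infty$, with $D\ge1$, in the *hard regime*
$$n/d\to\infty,\qquad nD^{k-2}/d^{k/2}\to0.\tag{1}$$
For polylogarithmic $D$, this is the whole gap between statistical and efficient learning, up to polylogarithmic factors. Define
$$q_*=\Big(\frac{d}{k(k-1)a_kn}\Big)^{1/(k-2)},\qquad B=\frac{k-2}{2(k-1)}\,d\,q_*.$$
Condition (1) says exactly that $D\sqrt d\ll B\ll d$. Let $\kappa=1$ for tensors and $\kappa=(1-\|\zeta\|_\infty^2)^{1/(k-2)}$ for classification.

## 5 Theoretical Results

Our central result bounds the proportion of targets on which one learner can do well.

**Theorem 1 (Famine of Tractable Targets).** *Fix $\varepsilon,\delta>0$. For all large $d$, every degree-$D$ learner $f$ satisfies*
$$\sigma\{\theta:\phi(\theta,f)\ge\delta\}\le e^{-(1-\varepsilon)\kappa B}.$$

The favorable set may have any shape. It could be a cap, a neighborhood of a subspace, or the set of targets with a given hash value. Since a transferred string only chooses among learners, the theorem limits every form of transfer.

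**Theorem 2 (Efficient Transfer under Dependence).** *Uniformly over all distributions $P_\theta$ of the target, all sources and all degree-$D$ recipients,*
$$\phi_{TL}\le\frac{I(F_S;\theta)+D_{KL}(P_\theta\|\sigma)}{\kappa B}+o(1).$$
*Moreover, if $\theta\sim\sigma$ and $L$ has length at most $(1-\varepsilon)\kappa B$ for a fixed $\varepsilon>0$, then $\phi_{TL}\le o(1)$.*

This has the form of Theorem 2 of [2], but the recipient's own information $I(F_R;\theta)$ has disappeared from the numerator. Because $B\gg\sqrt d$, **a source carrying $O(\sqrt d)$ bits about the target is futile throughout the hard regime.** We next show that the denominator is correct.

**Theorem 3 (Sufficiency of a Weak Model).** *Fix $\varepsilon>0$. In either problem, for all large $d$, there is a string $L=L(\theta)$ of length at most $(1+\varepsilon)B$ with which a learner of degree at most $(\ln d)^k$ attains $\phi_{TL}\ge1-\varepsilon$. A polynomial-time learner attains the same guarantee with the same string.*

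The string divides the coordinates into blocks and lists the position of the largest weight in each block. It describes a sparse model whose correlation with $\theta$ is about $\sqrt{2B/d}$, which tends to zero.

**Theorem 4 (Value of Transferred Information).** *Let $\tau(\theta)=\theta$ and $D\ge(\ln d)^k$. Let $\mathrm{Affin}^*(I)$ be the supremum of the affinity over all sources with $I(F_S;\theta)\le I$ and all degree-$D$ recipients. Uniformly in $I\ge0$,*
$$\min\Big\{1,\frac IB\Big\}-o(1)\le\mathrm{Affin}^*(I)\le\min\Big\{1,\frac{I}{\kappa B}\Big\}+o(1).$$

For tensors the two sides agree. Nat for nat, no choice of examples, features or relations improves on a weak model, even by a constant factor. For classification a factor $\kappa$ remains, and it approaches $1$ as the labels become noisier.

## 6 Examples and Applications

### 6.1 Examples

Consider tensor PCA with $k=4$, $a_4=1$ and $n=d^{3/2}$. The data determine $\theta$ up to sign, and it can be found without transfer in time $\exp(\tilde O(\sqrt d))$ [16]. One might expect $\tilde O(\sqrt d)$ well-chosen bits to replace that computation. In fact the price is $B=d^{3/4}/(6\sqrt3)$ nats.

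We can also express the price in source examples. Suppose the source observes $m$ examples with binary labels. The labels may depend on $\theta$ in any way, and each input may be chosen using earlier examples and independent randomness.

**Corollary 1 (Exchange Rate).** *Let $D\ge(\ln d)^k$. There are constants $c,C>0$ such that, for large $d$, no such source yields $\phi_{TL}\ge1/2$ when $n\,m^{k-2}\le c\,d^{k-1}$. When $n\,m^{k-2}\ge C\,d^{k-1}$, Gaussian inputs labeled by $\operatorname{sign}\langle\theta,x\rangle$ yield $\phi_{TL}\to1$.*

Thus the easy halfspace task is, up to a constant factor, the best possible binary pre-training task for these recipients.

### 6.2 Transferability Heuristic

The heuristic of [2] predicts that transfer helps when zero-shot performance is above chance, and fails otherwise. The first prediction needs a threshold. Chance overlap is of order $d^{-1/2}$. The block code above with $\sqrt d$ nats has overlap of order $d^{-1/4}$, yet Theorem 2 shows that it is futile.

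The second prediction holds for strings of any length, provided that we test a list of zero-shot guesses.

**Theorem 5 (Necessity of Zero-Shot Evidence).** *For each $\delta>0$ there are $c,C>0$ such that, for large $d$, every degree-$D$ learner $f$ has a list of at most $(CnD)^D$ unit vectors with the following property. Whenever $\phi(\theta,f)\ge\delta$, some $u$ in the list has $|\langle u,\theta\rangle|\ge c(nD)^{-1/k}$.*

A list of this size chosen independently of $\theta$ has best overlap $O(\sqrt{D\ln d/d})$ with high probability. For polylogarithmic $D$ and $n\le d^{k/2-\Omega(1)}$, the list of $f_L$ therefore beats chance by a polynomial factor whenever transfer succeeds.

## 7 Conclusion

We have determined the amount of transferred information that makes a hard search tractable for low-degree learners. In the tensor problem, affinity is exactly proportional to that information up to saturation, and a weak model is an optimal thing to send. It remains open whether the factor $\kappa$ can be removed for classification, and what the price becomes when several features must be learned together.

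## Appendix: Proofs

Constants may depend on the fixed problem and on fixed tolerances, but not on $d,n,D$ or the learner. Tensors carry the Hilbert–Schmidt norm. Put $\psi(t)=\sum_{j\ge k}a_jt^j$ and $(n)_j=n(n-1)\cdots(n-j+1)$. We use the following standard facts [20, 21].

**(F1)** Let $Z$ be a standard Gaussian vector. The map $F\mapsto P$, where $P(x)=\mathbb EF(x+Z)$, is a bijection on polynomials of degree at most $D$. For such $F$,
$$\mathbb E\|F(x+Z)\|^2=\sum_j\frac{\|\nabla^jP(x)\|^2}{j!},\qquad \mathbb E\|\nabla^jF(Z)\|^2\le D^j\,\mathbb E\|F(Z)\|^2.$$

**(F2)** A real Gaussian polynomial satisfies $\|F\|_p\le(p-1)^{\deg F/2}\|F\|_2$ for $p\ge2$. By the Paley–Zygmund inequality, for bounded degree, $F=O_P(\epsilon_d)$ implies $\|F\|_2=O(\epsilon_d)$.

**(F3)** Let $\theta_U$ be the projection of $\theta$ on a subspace $U$. For $0\le t<1$,
$$\mathbb E_\sigma e^{\langle v,\theta\rangle}\le e^{|v|^2/2d},\qquad \mathbb E_\sigma e^{td|\theta_U|^2/2}\le(1-t)^{-\dim U/2}.$$
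A $1$-Lipschitz function on the sphere exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$.

### The Lower Bound

Write the tensor data as $Y=X(\theta)+Z$, so that $\langle X(\theta),X(\theta')\rangle=n\psi(\langle\theta,\theta'\rangle)$. A given learner uses finitely many orders $j$, and we discard all higher orders. This only decreases the coefficients of $\psi$, so the estimates below are uniform in the truncation.

**Lemma 1.** *Let $\theta,\theta'$ be independent draws from any prior. Let $Y=X(\theta)+Z$ for any bounded map $X$, and put $K=\langle X(\theta),X(\theta')\rangle$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\,\phi(\theta,f)\le2\sqrt{\mathbb E|\langle\theta,\theta'\rangle|}+2S,\qquad S=\sum_{j=1}^D\frac{D^{j/2}}{j!}\sqrt{\mathbb E|K|^j}.$$

*Proof.* Let $A=\sqrt{\mathbb E|\langle\theta,\theta'\rangle|}+S$. Since $\phi\le1$, we may assume $A\le1/2$. Put $N^2=\mathbb E\|f(Z)\|^2$ and expand $f(Z+X)=\sum_j\nabla^jf(Z)[X^{\otimes j}]/j!$.

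We have $\|\mathbb EX^{\otimes j}\|^2=\mathbb EK^j$. Jensen's inequality over $\theta$, the triangle inequality and (F1) give
$$\mathbb E\|f(Y)\|^2\ge\mathbb E_Z\big\|\mathbb E[f(Z+X)\mid Z]\big\|^2\ge(1-S)^2N^2\ge N^2/4.$$
Likewise $\|\mathbb E\,\tau\otimes X^{\otimes j}\|^2\le\mathbb E\big[|\langle\theta,\theta'\rangle||K|^j\big]$, so $\mathbb E\langle f(Y),\tau\rangle\le AN$. The expected score is at most $2AN-N^2/4\le4A^2\le2A$. ∎

Fix $\varepsilon\in(0,1/15)$ and $\delta>0$, and set
$$q=(1-\varepsilon)q_*,\qquad b=\frac{dq}2\Big(\frac{k-2}{k-1}-7\varepsilon\Big)\ge(1-15\varepsilon)B.$$

For a subspace $U\subseteq\mathbb R^d$, split each tensor factor as $U\oplus U^\perp$. This decomposes the data space orthogonally according to the number of factors in $U^\perp$. Let $V_U$ be the part with at most one such factor. Then $V_{\{0\}}=\{0\}$, and $V_U$ increases with $U$. The projection of $X(\theta)$ on $V_U$ has squared norm $n\Psi(|\theta_U|^2)$, where
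$$\Psi(t)=\psi(t)+(1-t)\psi'(t).$$
This function is nondecreasing on $[0,1]$. Since $q\to0$, the definition of $q_*$ gives, for large $d$,
$$n\Psi(q)\le\frac{dq}{k-1},\qquad n\psi''(q)\le(1-\varepsilon/2)\,d.\tag{2}$$
A *$U$-learner* is a degree-$D$ learner that depends only on the projection of $Y$ on $V_U^\perp$.

**Lemma 2 (Extremal Subspace).** *Suppose a degree-$D$ learner $f_0$ satisfies $\sigma\{\phi(\theta,f_0)\ge2\delta\}\ge e^{-b}$. For large $d$, there are a subspace $U$, a $U$-learner $f$ and a probability measure $\nu$ such that:*

*(a) $\phi(\theta,f)>\delta$ and $|\theta_U|^2\le q$ hold $\nu$-almost surely;*

*(b) $\nu\le e^{dq}\sigma$;*

*(c) $\mathbb E_\nu e^{\varepsilon d\langle u,\theta\rangle^2}\le C$ for every unit vector $u\perp U$.*

*Proof.* Let $p=(1+\varepsilon)/\varepsilon$, $M=\varepsilon^{-1/2}$ and $G_f(\theta)=(\phi(\theta,f)-\delta)_+\in[0,1]$. Define the nondecreasing weight
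$$W(t)=\tfrac{1+\varepsilon}2\,n\Psi(t\wedge q)+\varepsilon d\,(t\wedge q).$$
By (2),
$$b+W(q)\le(1-4\varepsilon)\,dq/2.\tag{3}$$
For a subspace $U$ and a $U$-learner $f$, put
$$\Phi(U,f)=M^{-\dim U}\int G_f(\theta)^p\,e^{W(|\theta_U|^2)}\,d\sigma(\theta).$$
This is at most $e^{W(q)}$, and $\Phi(\{0\},f_0)\ge\delta^pe^{-b}$. Choose $(U,f)$ whose value $\Phi$ is at least half the supremum. Let $r=\dim U$, and let $\mu$ be the probability measure proportional to the integrand. Then
$$\frac{d\mu}{d\sigma}\le2\delta^{-p}M^{-r}e^{b+W(q)}.\tag{4}$$

Fix a unit vector $u\perp U$. Put $U'=U\oplus\mathbb Ru$, $t=|\theta_U|^2$ and $t'=t+\langle u,\theta\rangle^2$. Fixing the component of $Y$ in $V_{U'}\cap V_U^\perp$ at a value $w$ turns $f$ into a $U'$-learner $f_w$. That component is Gaussian with identity covariance and a mean $\Delta$ satisfying $\|\Delta\|^2=n\Psi(t')-n\Psi(t)$. Taking $w$ to be standard Gaussian, we have
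$$G_f(\theta)\le\mathbb E_w\big[e^{\langle\Delta,w\rangle-\|\Delta\|^2/2}\,G_{f_w}(\theta)\big].$$
Hölder's inequality with exponents $1+\varepsilon$ and $p$ gives $G_f^p\le e^{(1+\varepsilon)\|\Delta\|^2/2}\,\mathbb E_wG_{f_w}^p$. On $\{t'\le q\}$, this reads
$$G_f^p\,e^{W(t)}\,e^{\varepsilon d\langle u,\theta\rangle^2}\le e^{W(t')}\,\mathbb E_wG_{f_w}^p.$$
Integrating and using $\Phi(U',f_w)\le2\Phi$, we obtain
$$\mathbb E_\mu\big[e^{\varepsilon d\langle u,\theta\rangle^2};\,t'\le q\big]\le2M.\tag{5}$$

On $\{t'>q\}$ we have $\varepsilon d\langle u,\theta\rangle^2\le\varepsilon dt'\le(1-\varepsilon)dt'/2-(1-3\varepsilon)dq/2$. By (F3), $\mathbb E_\sigma e^{(1-\varepsilon)dt'/2}\le M^{r+1}$. Together with (3) and (4), this gives
$$\mathbb E_\mu\big[e^{\varepsilon d\langle u,\theta\rangle^2};\,t'>q\big]\le2M\delta^{-p}e^{-\varepsilon dq/2}=o(1).\tag{6}$$
The same computation with $U$ in place of $U'$ shows that $\mu(t>q)=o(1)$.

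Let $\nu=\mu(\cdot\mid t\le q)$. Part (a) holds by construction, (b) follows from (3) and (4), and (c) follows from (5) and (6). ∎

The constant in the exponent of (c) is poor. The next lemma shows that overlaps between two draws nevertheless have the sharp Gaussian constant. Write $\theta_\perp=\theta-\theta_U$.

**Lemma 3 (Sharp Overlaps).** *Let $\nu$ satisfy (b) and (c). For independent $\theta,\theta'\sim\nu$, put $\rho=\langle\theta_\perp,\theta'_\perp\rangle$. For large $d$, $\mathbb E\,e^{(1-\varepsilon/4)d\rho^2/2}\le C$.*

*Proof.* We show that for all real $\lambda$,
$$\mathbb E\,e^{\lambda\rho}\le Ce^{(1+\varepsilon/4)\lambda^2/2d}.\tag{7}$$
The lemma follows by averaging over $\lambda\sim N(0,(1-\varepsilon/4)d)$, since $(1+\varepsilon/4)(1-\varepsilon/4)<1$.

Let $\Lambda(v)=\ln\mathbb E_\nu e^{\langle v,\theta_\perp\rangle}$ and $h(\theta')=\Lambda(\lambda\theta')$, so that $\mathbb Ee^{\lambda\rho}=\mathbb E_\nu e^h$. By (c) and the inequality $xy\le x^2/(4\varepsilon d)+\varepsilon dy^2$,
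$$\Lambda(v)\le C+|v|^2/(4\varepsilon d).$$
This proves (7) for $\lambda^2\le d$.

Now let $\lambda^2>d$. The function $\Lambda$ is convex with $\Lambda(0)=0$, so $\Lambda(v)\ge-\Lambda(-v)$. Hence $|\Lambda|\le C_1\lambda^2/d$ on the ball of radius $2|\lambda|$. By convexity, $\Lambda$ is $(2C_1|\lambda|/d)$-Lipschitz on the ball of radius $|\lambda|$, so $h$ is $(2C_1\lambda^2/d)$-Lipschitz on the sphere.

By (F3), $\mathbb E_\sigma e^h\le e^{\lambda^2/2d}$, and therefore $\mathbb E_\sigma h\le\lambda^2/2d$. Concentration on the sphere and (b) give a constant $c_1>0$ with
$$\nu\{h>(1+\varepsilon/4)\lambda^2/2d\}\le2e^{dq-c_1d}.$$
If $C_1\lambda^2/d\le c_1d/2$, this event contributes $o(1)$ to $\mathbb E_\nu e^h$, and (7) follows. Otherwise $\lambda^2/d\ge c_1d/(2C_1)\gg dq$, and (7) follows from $\mathbb E_\nu e^h\le e^{dq+\lambda^2/2d}$. ∎

**Lemma 4 (From Classification to Tensors).** *Let $c_0=1-\|\zeta\|_\infty^2$. For each degree-$D$ classification learner $f$, there are degree-$D$ learners $F_J$ for the tensor problem with parameter $n/c_0$ such that $\liminf_{J\to\infty}\phi(\theta,F_J)\ge\phi(\theta,f)$ for every $\theta$.*

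*Proof.* Let $Q$ be the law of $z=(x,y)$ when $y$ is an independent fair sign. The true law $Q_\theta$ has density $1+h_\theta$, where $h_\theta=y\,\zeta(\langle\theta,x\rangle)$. These functions lie in $H=\{y\,e(x)\}\subset L^2(Q)$ and satisfy $\langle h_\theta,h_{\theta'}\rangle=\psi(\langle\theta,\theta'\rangle)$. Elements of $H$ have mean zero, so
$$P(h)=\mathbb E_Q\Big[f\prod_{i=1}^n(1+h(z_i))\Big]$$
is a polynomial of degree at most $D$ on $H$, with $P(h_\theta)=\mathbb E_\theta f$.

The map $\Gamma g=g/(1+h_\theta)$ sends $H$ to mean-zero functions in $L^2(Q_\theta)$. Its norm is at most $c_0^{-1/2}$, because
$$\mathbb E_\theta\big[\Gamma(ye)^2\big]=\mathbb E\big[e(x)^2/(1-\zeta(\langle\theta,x\rangle)^2)\big].$$
Differentiating,
$$\nabla^jP(h_\theta)[g_1,\dots,g_j]=\sum_{i_1,\dots,i_j\text{ distinct}}\mathbb E_\theta\Big[f\prod_{l=1}^j(\Gamma g_l)(z_{i_l})\Big].$$
Let $f=\sum_Sf^S$ be the orthogonal Hoeffding decomposition under $Q_\theta^n$. The summand with index set $S$ is a multilinear form of norm at most $c_0^{-j/2}\|f^S\|$. By Cauchy–Schwarz,
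$$\|\nabla^jP(h_\theta)\|^2\le(n)_j\,j!\,c_0^{-j}\sum_{|S|=j}\|f^S\|^2.$$

Let $X(\theta)$ be the untruncated tensor signal with parameter $n/c_0$. The inner products match, so there is a linear map $\iota$ of norm at most $\sqrt{c_0/n}$ with $\iota X(\theta)=h_\theta$ for all $\theta$. Then $\tilde P=P\circ\iota$ satisfies
$$\tilde P(X(\theta))=\mathbb E_\theta f,\qquad\sum_j\frac{\|\nabla^j\tilde P(X(\theta))\|^2}{j!}\le\mathbb E_\theta\|f\|^2.$$
Restrict $\tilde P$ to tensor orders at most $J$, and let $F_J$ correspond to this restriction under (F1). The truncated signals converge to $X(\theta)$. The derivatives of $\tilde P$ are continuous in norm, by Taylor expansion at $X(\theta)$, and restriction cannot increase their norms. Thus $\mathbb E_\theta F_J\to\mathbb E_\theta f$ and $\limsup_J\mathbb E_\theta\|F_J\|^2\le\mathbb E_\theta\|f\|^2$. ∎

**Proof of Theorem 1 (Famine of Tractable Targets).** Consider first the tensor problem. We show that the hypothesis of Lemma 2 is impossible for large $d$. This suffices, since $b\ge(1-15\varepsilon)B$ and $\varepsilon,\delta$ are arbitrary.

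Take $U,f,\nu$ from Lemma 2. The learner $f$ sees two components of the data: $Y^{(2)}$, with exactly two factors in $U^\perp$, and $Y^{(3)}$, with at least three. For independent $\theta,\theta'\sim\nu$, put $s=\langle\theta_U,\theta'_U\rangle$, so $|s|\le q$. The signals in these components have inner products
$$K_2=\tfrac n2\psi''(s)\rho^2,\qquad K_3=n\big[\psi(s+\rho)-\psi(s)-\psi'(s)\rho-\tfrac12\psi''(s)\rho^2\big].$$
By (2), $K_2\le(1-\varepsilon/2)d\rho^2/2$. Lemma 3 therefore gives $\mathbb Ee^{K_2}\le C$ and, for $m\ge1$,
$$\mathbb E\big[e^{K_2}|\rho|^m\big]\le C\sup_x|x|^me^{-\varepsilon dx^2/8}\le(Cm/d)^{m/2}.\tag{8}$$

We also have $|K_3|\le Cn(q^{k-3}|\rho|^3+|\rho|^k)$. This follows from Taylor's theorem when $|\rho|\le1/4$, and from $|K_3|\le n\psi(1)$ otherwise. For $1\le j\le D$, condition (1) gives $\sqrt{j/d}\le q$. Since $nq^{k-2}\le Cd$, (8) yields
$$\mathbb E\big[e^{K_2}|K_3|^j\big]\le\big(Cnq^{k-3}(j/d)^{3/2}\big)^j\le\Big(\frac{Cj^{3/2}}{q\sqrt d}\Big)^j.\tag{9}$$

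Condition on $Y^{(2)}=w$, and let $\nu_w$ be the posterior. Let $\ell_\theta(w)$ be the likelihood ratio of $Y^{(2)}$ against pure noise. For any $g(\theta,\theta')\ge0$,
$$\mathbb E_w\sqrt{\mathbb E_{\nu_w\otimes\nu_w}g}=\mathbb E_{w\sim N(0,I)}\sqrt{\mathbb E_{\nu\otimes\nu}[\ell_\theta(w)\ell_{\theta'}(w)\,g]}\le\sqrt{\mathbb E_{\nu\otimes\nu}[e^{K_2}g]},\tag{10}$$
where $w$ has its marginal law on the left.

Apply Lemma 1 to the polynomial $f(w,\cdot)$, with data $Y^{(3)}$ and prior $\nu_w$, and average over $w$. By (8)–(10) and $j!\ge(j/e)^j$,
$$\mathbb E_\nu\,\phi(\theta,f)\le C\sqrt{q+d^{-1/2}}+2\sum_{j\ge1}\Big(\frac{CD}{q\sqrt d}\Big)^{j/2}=o(1).$$
This contradicts Lemma 2(a).

For classification, Lemma 4 and Fatou's lemma give
$$\sigma\{\phi(\theta,f)\ge\delta\}\le\liminf_J\sigma\{\phi(\theta,F_J)\ge\delta/2\}.$$
Replacing $n$ by $n/c_0$ preserves (1) and replaces $B$ by $\kappa B$. ∎

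**Proof of Theorem 2 (Efficient Transfer under Dependence).** Let $A_l=\{\theta:\phi(\theta,f_l)\ge\delta\}$ and $\pi=\Pr(\theta\in A_L)$, so that $\phi_{TL}\le\delta+\pi$. Fix $\eta>0$. By Theorem 1, the event $\{\theta\in A_L\}$ has probability at most $e^{-(1-\eta)\kappa B}$ under $\sigma\otimes P_L$. Data processing gives
$$I(F_S;\theta)+D_{KL}(P_\theta\|\sigma)\ge D_{KL}(P_{\theta,L}\|\sigma\otimes P_L)\ge\pi(1-\eta)\kappa B-\ln2.$$
Since $\pi\le1$, $B\to\infty$ and $\delta,\eta$ are arbitrary, the first claim follows. For the second, take $\eta=\varepsilon/2$. Then $\pi\le\sum_l\sigma(A_l)\le e^{-\varepsilon\kappa B/2}$. ∎

### The Upper Bound

We use only the order-$k$ tensor. By adding independent noise, we can split $Y_k$ into independent batches, each affine in $Y_k$, whose parameters sum to at most $n$.

In classification, let $H_k(x)$ be the Hermite tensor and put $E_i=\pm y_iH_k(x_i)/\sqrt{k!}$, with the sign of the $k$th coefficient of $\zeta$. Its mean is $\sqrt{a_k}\,\theta^{\otimes k}$. Since $y_i^2=1$, its covariance is at most the identity. In either problem, a batch of size $n'$ thus gives an unbiased estimate of $\theta^{\otimes k}$ with covariance at most $I/(a_kn')$.

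**Lemma 5 (From Tensors to Classification).** *Let $F$ be a vector-valued polynomial of degree $D=o(\sqrt n)$ in $Y_k$. There is a degree-$D$ classification learner $\tilde F$ such that $\mathbb E_\theta\|A(\tilde F)\|^2\le(1+o(1))\,\mathbb E_\theta\|A(F)\|^2$ for every $\theta$ and every affine map $A$.*

*Proof.* Let $P(x)=\mathbb EF(x+Z)$. Obtain $\tilde F$ from $P$ by replacing each $x^{\otimes j}$ with the average of $n^{j/2}E_{i_1}\otimes\dots\otimes E_{i_j}$ over distinct indices. With $X=\sqrt{na_k}\,\theta^{\otimes k}$ and $\bar E_i=E_i-\mathbb E_\theta E_i$, multilinear expansion gives
$$\tilde F=\sum_j\frac{n^{j/2}}{(n)_j}\sum_{i_1<\dots<i_j}\nabla^jP(X)[\bar E_{i_1},\dots,\bar E_{i_j}].$$
The summands are orthogonal, so
$$\mathbb E_\theta\|\tilde F\|^2\le\sum_j\frac{n^j}{(n)_j}\frac{\|\nabla^jP(X)\|^2}{j!}.$$
Now use (F1) and $n^D/(n)_D\to1$. The construction commutes with affine maps. ∎

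Let $R=(n/d)^{1/(2k-4)}$. Then $R\to\infty$, $R\le d^{1/4}$ and $R^2\asymp1/q_*$.

**Lemma 6 (Amplification).** *Fix $\eta,\gamma>0$. There are $\omega>0$ and a polynomial-time procedure, using $\eta n$ samples independent of a starting vector $w_0$, with the following properties.*

*(i) If $|\langle w_0,\theta\rangle-1|\le d^{-1/5}$ and $|w_0|\le\omega R$, its output is within $o(1)$ of $\theta$ with probability at least $1-\gamma$.*

*(ii) In the tensor problem, if these two bounds hold in $L^p$ norm for $p=(\ln d)^k$, its mean squared error is $o(1)$. If $w_0$ has bounded degree, the output has degree at most $(\ln d)^k$.*

*Proof.* Let $\ell=\lceil\log_2\log_2R\rceil+1$, so that $2^\ell\le4\log_2R\le\log_2d$. For $0\le t<\ell$, let $A_t$ be the estimate of $\theta^{\otimes k}$ from a fresh batch of size $n_t=\lfloor\eta n2^{-t-1}\rfloor$. Iterate
$$w_{t+1}=A_t[w_t^{\otimes(k-1)},\cdot\,]=\langle w_t,\theta\rangle^{k-1}\theta+|w_t|^{k-1}\xi_t,$$
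and output $w_\ell$. Given the past, $\xi_t$ is centered with covariance at most $I/(a_kn_t)$. The degree bound follows from $k^\ell=o((\ln d)^k)$.

For (i), let $\alpha_t=|\langle w_t,\theta\rangle-1|$ and $\beta_t=|w_t|$. By Chebyshev's inequality and a union bound, there is a constant $C_1\ge1$ such that, with probability at least $1-\gamma$, every $t$ satisfies $|\xi_t|\le C_12^tR^{2-k}$ and $|\langle\xi_t,\theta\rangle|\le C_12^t/\sqrt n$.

For (ii), let $\alpha_t,\beta_t$ be the $L^{p_t}$ norms of the same quantities, where $p_t=2(k-1)^{\ell-t}\le(\ln d)^k$. Here $\xi_t$ is Gaussian and independent of $w_t$. The first bound on $\xi_t$ holds in $L^{p_t}$ for large $C_1$, and the second holds up to a polylogarithmic factor.

In both cases,
$$\alpha_{t+1}\le(1+\alpha_t)^{k-1}-1+(\ln d)^C\beta_t^{k-1}/\sqrt n,\qquad\beta_{t+1}\le(1+\alpha_t)^{k-1}+C_12^tR^{2-k}\beta_t^{k-1}.$$
Take $\omega=1/(12C_1)$ and $z_t=\omega R\,2^{1-t-2^t}$. We claim that $\alpha_t\le(k+1)^td^{-1/5}=o(1)$ and $\beta_t\le\max\{3,z_t\}$ for $t\le\ell$.

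Assume this at step $t$. Since $R^{k-1}/\sqrt n=R/\sqrt d\le d^{-1/4}$, we get $\alpha_{t+1}\le k\alpha_t+d^{-1/5}$. The last term in the bound for $\beta_{t+1}$ is $o(1)$ if $\beta_t\le3$. If $\beta_t\le z_t$, it is at most $C_12^tz_t^2/R=z_{t+1}/3$. Hence $\beta_{t+1}\le2+\max\{1,z_{t+1}/3\}$, which proves the claim.

Finally, $z_{\ell-1}\le3$, so $\beta_{\ell-1}\le3$. The last step then has error at most $(1+\alpha_{\ell-1})^{k-1}-1+C2^\ell/R=o(1)$. ∎

**Proof of Theorem 3 (Sufficiency of a Weak Model).**

*The string.* We send indices of maxima, a device used for correlation estimation in [22]. Let $r$ be the least integer with $r\ln\lfloor d/r\rfloor\ge(1+\varepsilon/2)B$, and let $N=\lfloor d/r\rfloor$. Since $\sqrt d\ll B\ll d$, we have $N\to\infty$ and $r\ln N=(1+\varepsilon/2+o(1))B$.

Take $r$ disjoint blocks of $N$ coordinates. Send the index $i_j$ of the largest coordinate of $\theta$ in each block, and let $v_1=r^{-1/2}\sum_je_{i_j}$. The maximum of $N$ standard Gaussians has mean $(1+o(1))\sqrt{2\ln N}$ and variance at most $1$. Hence, outside a set of targets of measure $o(1)$, the overlap $\langle v_1,\theta\rangle$ is positive and
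$$\langle v_1,\theta\rangle^2=(1+o(1))\frac{2r\ln N}{d}=(x_1+o(1))\,q_*,\qquad x_1=\Big(1+\frac\varepsilon2\Big)\frac{k-2}{k-1}.$$
On the exceptional set, send a symbol telling the recipient to output zero. Otherwise also send $c_1$, the overlap rounded to a multiple of $d^{-2}$. The total length is at most $(1+\varepsilon)B$. All estimates below are uniform over nonexceptional $\theta$.

*Increasing the overlap.* Choose $\eta>0$ so small that
$$x_1>\frac{k-2}{k-1}(1-\eta)^{-1/(k-2)}=\max_{x\ge0}\Big(x-\frac{1-\eta}{k-1}x^{k-1}\Big).\tag{11}$$
Let $Y$ be an order-$k$ tensor with parameter $n'=\lfloor(1-\eta)n\rfloor$. Define numbers by $q_0=0$ and
$$q_t=\sum_{i\le t}c_i^2,\quad\Delta_t=q_t^{k-1}-q_{t-1}^{k-1},\quad s_t=\frac{ka_kn'\Delta_t}{d},\quad c_{t+1}=\frac{\sqrt{s_t}\,(1-q_t)}{\sqrt{1+s_t(1-q_t)}}.$$
For fixed $t$, induction and telescoping give $q_t/q_*\to x_t$, where
$$x_{t+1}=x_1+\frac{1-\eta}{k-1}\,x_t^{k-1}.$$
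By (11), each step increases $x_t$ by at least a positive constant.

We construct orthogonal vectors $v_t$ that realize these overlaps. Put
$$U_t=\operatorname{span}(v_1,\dots,v_t),\qquad m_t=\sum_{i\le t}c_iv_i,\qquad S_t=m_t^{\otimes(k-1)}-m_{t-1}^{\otimes(k-1)}.$$
Contract $Y$ with $S_t$ in each of the $k$ ways that leave one index free, and add the results. Let $g_t$ be the projection of this sum on $U_t^\perp$, and set
$$v_{t+1}=\frac{\prod_{i\le t}|v_i|^2}{\sqrt{kd\Delta_t\,(1+s_t(1-q_t))}}\;g_t.$$
The product clears the denominators of the projection. So for fixed $t$, the vector $v_{t+1}$ is a polynomial of bounded degree in $Y$.

The tensors paired with $Y$ at step $t$ lie in $V_{U_t}$. They are orthogonal to $V_{U_{t-1}}$, because $S_t\perp U_{t-1}^{\otimes(k-1)}$. Thus each step uses noise orthogonal to all noise used before. The $k$ contractions also use mutually orthogonal noise, since their factors in $U_t^\perp$ occupy different positions. Given the past,
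$$g_t=k\sqrt{a_kn'}\,\langle S_t,\theta^{\otimes(k-1)}\rangle\,(\theta-\theta_{U_t})+\sqrt k\,\|S_t\|\,z,\tag{12}$$
where $z$ is standard Gaussian on $U_t^\perp$.

Write $\approx$ for equality up to a factor $1+O_P(d^{-1/4})$. Suppose $|v_i|\approx1$ and $\langle v_i,\theta\rangle\approx c_i$ for $i\le t$, as holds for $t=1$. Since $x_t>x_{t-1}$, with $x_0=0$, both $\|S_t\|^2$ and $\langle S_t,\theta^{\otimes(k-1)}\rangle$ are $\approx\Delta_t$. Also $|\theta-\theta_{U_t}|^2\approx1-q_t$ and $s_t\asymp q_*\gg d^{-1/2}$. Therefore (12) gives
$$\frac{|g_t|^2}{kd\Delta_t}\approx1+s_t(1-q_t),\qquad\frac{\langle g_t,\theta\rangle}{\sqrt{kd\Delta_t}}\approx\sqrt{s_t}\,(1-q_t),$$
which proves the same statements for $i=t+1$.

For fixed $t$, let $w_0=m_t/q_t$. Then $\langle w_0,\theta\rangle\approx1$ and $q_t|w_0|^2\approx1$. By (F2), the errors are $O(d^{-1/4})$ in $L^2$, and at most $d^{-1/5}$ in $L^p$ for $p=(\ln d)^k$. Since $x_t\to\infty$, a large constant $t$ makes $q_t^{-1/2}$ an arbitrarily small multiple of $R$.

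*Finishing.* In the tensor problem, apply Lemma 6(ii) with the remaining $\eta n$ samples. The resulting learner runs in polynomial time, has degree at most $(\ln d)^k$, and has expected score $1-o(1)$. After averaging over the noise used for splitting, Lemma 5 converts it into a classification learner with the same degree and score guarantees.

For a polynomial-time classification learner, apply Lemma 5 only to $w_0$, using $n'$ examples. The degree is bounded, so this takes polynomial time. For a large enough constant $t$, Markov's inequality shows that the hypotheses of Lemma 6(i) hold with probability at least $1-\gamma$. Run that procedure and project its output on the unit ball. The expected score is at least $1-8\gamma-o(1)$, and we take $\gamma<\varepsilon/8$. ∎

**Proof of Theorem 4 (Value of Transferred Information).** By Theorem 2, the best score without transfer lies between $0$ and $o(1)$. The same theorem gives the upper bound.

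For the lower bound, let $F_S$ be the string of Theorem 3 with probability $\alpha=\min\{1,I/((1+\varepsilon)B)\}$, and an erasure otherwise, the choice being independent of $\theta$. Then $I(F_S;\theta)\le I$. Outputting zero on an erasure gives $\phi_{TL}\ge\alpha(1-\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

### The Applications

**Proof of Corollary 1 (Exchange Rate).** The chain rule gives $I(F_S;\theta)\le m\ln2$. Since $nB^{k-2}\asymp d^{k-1}$, the first claim follows from Theorem 2.

For the second, transfer $w_0=\sqrt{\pi/2}\;m^{-1}\sum_iy_ix_i$. Its component along $\theta$ is an average of subgaussian variables of mean $1$. Its orthogonal component is a centered Gaussian with variance $\pi/(2m)$ per coordinate. The assumption makes $m$ at least a large multiple of $d/R^2\ge\sqrt d$, so the hypotheses of Lemma 6(ii) hold. For classification, apply Lemma 5 for each value of $w_0$. ∎

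**Proof of Theorem 5 (Necessity of Zero-Shot Evidence).** We use a packing argument of the kind familiar from statistical dimension [23]. Put $\beta=c(nD)^{-1/k}$. Suppose that $N\ge(CnD)^D$ targets each have score at least $\delta$, and that their pairwise inner products are less than $\beta$ in absolute value. By Lemma 4, we may work in the tensor problem with scores at least $\delta/2$, changing $n$ by a constant factor.

Under the uniform prior on these targets,
$$\mathbb E|\langle\theta,\theta'\rangle|\le\beta+1/N,\qquad\mathbb E|K|^j\le(C_1n)^j(\beta^{kj}+1/N).$$
For small $c$ and large $C$, Lemma 1 makes the average score less than $\delta/2$, a contradiction.

Hence $\{\theta:\phi(\theta,f)\ge\delta\}$ has a maximal subset with pairwise inner products less than $\beta$ in absolute value, and this subset has fewer than $(CnD)^D$ elements. By maximality, it is the required list. ∎
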